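\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\mst}{\mathsf{mst}}
\newcommand{\set}[1]{\left\{#1\right\}}

\title{\textbf{Recognizing Higher-Order Submodularity\\in Spanning Tree Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several basic properties of a \emph{cooperative game} are sign conditions on the differences of its characteristic function. First differences give monotonicity, second differences give \emph{submodularity}, and third differences give Segal's criterion for profitable collusion. For the \emph{spanning tree game}, Koh and Sanit\`a showed that the second-order condition can be tested in polynomial time.

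We determine the complexity of this test for every fixed order and both signs. Monotonicity is coNP-complete, and all the other conditions can be tested in polynomial time. When the order is part of the input, the test is \#P-hard under Turing reductions. We also show that a sign condition of any one fixed order $k\geq 2$ suffices to compute the Shapley value in polynomial time.
\end{abstract}

\section{Introduction}
The \emph{spanning tree game} \cite{Bird,CK} models a set of players $N$ who share the cost of connecting to a source $r$. An instance is a complete graph $G$ on $V=N\cup\set{r}$ with edge weights $w$. For $r\in S\subseteq V$, the players in $S$ can serve themselves at cost $\mst(S)$, the weight of a minimum spanning tree of $G[S]$.

The interaction of a set of players $A$ in the presence of $S$ is measured by a difference of order $|A|$. For $r\in S\subseteq V\setminus A$, define
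\[f_A(S):=\sum_{B\subseteq A}(-1)^{|B|+1}\,\mst(S\cup B).\]
We call the game \emph{submodular of order $k$} if $f_A(S)\geq 0$ whenever $|A|=k$, and \emph{supermodular of order $k$} if $f_A(S)\leq 0$ whenever $|A|=k$. Nothing is required of the other orders. For general set functions, these classes were studied by Foldes and Hammer \cite{FH}. Submodularity of order one is monotonicity, and submodularity of order two is the usual notion. Order three concerns the saving $f_{\set{u,v}}(S)$ which two players owe to each other's presence: it says that this saving never increases as others join. Segal \cite{Segal} showed that under this condition two players cannot lose, in terms of the Shapley value, by merging their resources. Under the opposite condition they cannot gain.

For spanning tree games, attention has centered on order two. Kobayashi and Okamoto \cite{KO} characterized the submodular instances with two distinct weights, and expected the general problem to be coNP-complete. Koh and Sanit\`a \cite{KS} gave a polynomial time characterization for arbitrary weights. Their proof passes through the third order: its last step \cite[Lemma~6]{KS} shows that $f_{\set{u,v}}$ is nonincreasing on the sets where it can be nonzero. There are also non-submodular games in which every $f_{\set{u,v}}$ is nonincreasing. This raises a question which, to our knowledge, has not been considered:

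\begin{center}
\emph{For which orders can the sign of the differences of a spanning tree game\\ be tested efficiently?}
\end{center}

The characterization in \cite{KS} starts by excluding certain induced cycles and diamonds from the \emph{threshold graphs}, formed by the edges up to a given weight. At order three, both structures may occur, and the cycles may be arbitrarily long. Moreover, a negative contribution from one threshold graph may be offset by a positive contribution from another.

\medskip
\noindent
{\bf Our results and techniques.} We answer the question for every fixed order. Testing monotonicity is coNP-complete, and every other condition, of either sign, can be tested in polynomial time.

For submodularity of order $k\geq 2$, the proof has two parts. Both concern the minimal separators of the threshold graphs, after a normalization of the weights which does not change the game. In Section~\ref{sec:thin} we show that if the game is submodular of order $k$, then each of these separators is a clique plus at most $50(k-2)^2$ vertices, and there are $|V|^{O(k^2)}$ of them. For $k=2$, this says that the threshold graphs are chordal. In Section~\ref{sec:candidate} we show that if the game is not submodular of order $k$, then some violated inequality is described by at most $\binom k2+1$ minimal separators. Section~\ref{sec:sub} combines the two parts into a test with $|V|^{O(k^4)}$ arithmetic operations.

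Supermodularity is treated in Section~\ref{sec:super}. There, Ramsey's theorem gives access to the same structure, but a different family of inequalities must be checked. Section~\ref{sec:hard} contains the short hardness proof for monotonicity. It also shows that both tests become \#P-hard, under Turing reductions, when $k$ is part of the input.

Section~\ref{sec:shapley} gives an application to the Shapley value. Ando \cite{Ando} proved that computing it is \#P-hard for spanning tree games, and found polynomial cases based on chordal graphs; see \cite{JM} for recent work on approximation. We compute it exactly in polynomial time for games which are submodular or supermodular of a fixed order $k\geq 2$.

Three ideas are adapted from earlier work. The exchange of one player in Lemma~\ref{lem:candidate} extends the one in \cite[Lemma~6]{KS}. The use of private neighbors in Lemma~\ref{lem:dominate} follows work on graphs with few minimal separators \cite{GJL}. The recursion in Lemma~\ref{lem:reliability} is a vertex version of the one of Provan and Ball \cite{PB}.

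\section{Preliminaries and notation}
Weights are rational, $n:=|V|$, and we omit braces around singletons in unions and differences. Whenever we write $f_A(S)$, it is understood that $r\in S\subseteq V\setminus A$. For $x\notin S\cup A$, the definition gives
\begin{equation}\label{eq:rec}
f_{A\cup x}(S)=f_A(S)-f_A(S\cup x).
\end{equation}

A submodular spanning tree game is submodular of every order $k\geq 2$. Indeed, if $uv$ is a heaviest edge inside $A$, then \cite[Lemma~5]{KS} and \eqref{eq:rec} give $f_A(S)=f_{\set{u,v}}(S)$. For other examples, let $|N|\geq 4$, give weight $0$ to a cycle with vertex set $N$, and weight $1$ to all other edges. This game is not submodular. For $|A|\geq 3$, we have $f_A(S)=(-1)^{|A|+1}$ if $S\cup A=V$, and $f_A(S)=0$ otherwise. So it is submodular of every odd order $k\geq 3$ and supermodular of every even order $k\geq 4$.

For $t\in\mathbb R$, the \emph{threshold graph} $G_t$ has vertex set $V$ and all edges of weight at most $t$. The edges of weight less than $t$ also form a threshold graph, denoted $G_{<t}$. There are at most $n^2$ threshold graphs, and each occurs on an interval of positive length. Let $N_t(X)$ be the set of vertices outside $X$ with a neighbor in $X$ in $G_t$. Let $\kappa(H)$ be the number of components of a graph $H$. If $M$ is smaller than every weight, Kruskal's algorithm yields the well-known decomposition (see \cite{NMT})
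\begin{equation}\label{eq:kruskal}
\mst(S)=M(|S|-1)+\int_M^\infty\bigl(\kappa(G_t[S])-1\bigr)\,dt.
\end{equation}

A vertex is \emph{simplicial} if its neighbors form a clique. For all distinct $u,v\in N$, replace $w(uv)$ by $\min\set{w(uv),\max\set{w(ru),w(rv)}}$. In each $G_t$ this only adds edges between neighbors of $r$, so by \eqref{eq:kruskal} the game is unchanged. We assume this normalization throughout. Thus, \emph{$r$ is simplicial in every threshold graph}.

For non-adjacent vertices $u,v$ of a graph $H$, a \emph{$u$-$v$ separator} is a subset of $V(H)\setminus\set{u,v}$ which meets every $u$-$v$ path. A \emph{minimal separator} is an inclusion-wise minimal $u$-$v$ separator $Z$ for some $u,v$; it may be empty. The components of $u$ and $v$ in $H-Z$ both have neighborhood $Z$. In particular, $Z$ contains no simplicial vertex. Given $H$ and an integer $L$, the algorithm of \cite{BBC} lists all minimal separators of $H$, or finds more than $L$ of them, in time polynomial in $|V(H)|$ and $L$.

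A path \emph{through} $S$ is a path whose inner vertices, if any, lie in $S$. For $u\neq v$, let $d_S(u,v)$ be the least $t$ such that $G_t$ contains a $u$-$v$ path through $S$. A path attaining this value is \emph{optimal}. Adding $u$ or $v$ to $S$ does not affect $d_S(u,v)$, while for any other vertex $x$,
\begin{equation}\label{eq:d}
d_{S\cup x}(u,v)=\min\bigl\{d_S(u,v),\ \max\set{d_S(u,x),d_S(x,v)}\bigr\}.
\end{equation}
Since $r$ is simplicial, $d_{S\cup r}=d_S$. The \emph{torso} $H_t(A,S)$ is the graph on $A$ in which $u,v$ are adjacent if $d_S(u,v)\leq t$. A set $K$ is \emph{full} for $A$ in $G_t$ if $A\subseteq N_t(K)$. Let $q_t(A,S)$ be the number of components of $G_t[S]$ which are full for $A$. If it is positive, the torso is complete. Finally, put $\gamma(H):=\sum_{B\subseteq V(H)}(-1)^{|B|+1}\kappa(H[B])$.

\begin{lemma}\label{lem:formula}
If $|A|\geq 2$, then
\[f_A(S)=\int_{\mathbb R}\bigl(\gamma(H_t(A,S))-q_t(A,S)\bigr)\,dt.\]
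The integrand is $1-q_t(A,S)$ if the torso is complete. It is $0$ if the torso is not complete but has a simplicial vertex.
\end{lemma}

\begin{proof}
Let $H:=H_t(A,S)$. If $H$ is complete, then $\gamma(H)=\sum_{B\neq\emptyset}(-1)^{|B|+1}=1$. Suppose that $H$ is not complete, so $q_t(A,S)=0$, and that $a$ is simplicial in $H$. Then $a$ has a non-neighbor $b$. For $B\subseteq A\setminus a$, the difference $\kappa(H[B\cup a])-\kappa(H[B])$ is $1$ if $a$ has no neighbor in $B$, and $0$ otherwise. This does not depend on whether $b\in B$, so $\gamma(H)=0$. In particular, the integrand vanishes for $t\leq M$.

Now substitute \eqref{eq:kruskal} into $f_A(S)$. Affine functions of $|B|$ cancel because $|A|\geq 2$, leaving the integral of $\sum_B(-1)^{|B|+1}\kappa(G_t[S\cup B])$. The components of $G_t[S\cup B]$ which meet $B$ correspond to those of $H[B]$, and contribute $\gamma(H)$ in total. The others are the components $K$ of $G_t[S]$ with $B\subseteq A\setminus N_t(K)$. Summing over $B$, a given $K$ contributes $-1$ if it is full, and $0$ otherwise.
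\end{proof}

For distinct $a,u\notin S$, we say that $s\in S$ lies \emph{between} $a$ and $u$ in $S$ if
\[\max\set{d_S(a,s),d_S(s,u)}\leq d_S(a,u).\]
Every inner vertex of an optimal $a$-$u$ path has this property. The next lemma describes a situation in which no threshold graph makes a positive contribution.

\begin{lemma}\label{lem:between}
Let $|A|\geq 2$ and $a\in A$. Suppose that one vertex $s$ lies between $a$ and $u$ in $S$ for all $u\in A\setminus a$. Then $f_A(S)\leq 0$, and the inequality is strict if and only if $q_t(A,S)\geq 2$ for some $t$.
\end{lemma}

\begin{proof}
Let $K$ be the component of $s$ in $G_t[S]$. If $au$ is an edge of the torso, then $a,u\in N_t(K)$. Hence $a$ is simplicial in the torso, and $K$ is full whenever the torso is complete. By Lemma~\ref{lem:formula}, $f_A(S)=-\int\max\set{q_t(A,S)-1,0}\,dt$.
\end{proof}

\section{Thin instances}\label{sec:thin}
This section extracts from submodularity of order $k$ a property which depends only on the order of the weights. We then use it to describe the minimal separators.

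\begin{definition}
A \emph{split} of $G_t$ is a triple $(X,U,Y)$ of disjoint vertex sets such that $G_t[X]$ and $G_t[Y]$ are nonempty and connected, no edge of $G_t$ joins $X$ to $Y$, and $U\subseteq N_t(X)\cap N_t(Y)$.
\end{definition}

\begin{definition}
Let $\ell\geq 0$ be an integer. The instance is \emph{$\ell$-thin} if the following holds for every split $(X,U,Y)$ of every threshold graph. For all $a\in U$ and $s\in X\cup Y$, there are at most $\ell$ vertices $u\in U\setminus a$ such that $s$ lies between $a$ and $u$ in $X\cup Y$.
\end{definition}

\begin{lemma}\label{lem:thin}
Let $(X,U,Y)$ be a split of $G_t$, and let $a\in A\subseteq U$ with $|A|\geq 2$. If one vertex lies between $a$ and $u$ in $X\cup Y$ for all $u\in A\setminus a$, then $f_A(X\cup Y\cup r)<0$. Consequently, an instance which is submodular of order $k\geq 2$ is $(k-2)$-thin.
\end{lemma}

\begin{proof}
Let $S:=X\cup Y\cup r$. As $r$ is simplicial, we have $r\notin U$, and $X,Y$ lie in different components of $G_t[S]$. So $q_t(A,S)\geq 2$. Since $d_S=d_{X\cup Y}$, Lemma~\ref{lem:between} applies.
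\end{proof}

In the next three lemmas, \emph{the instance is $\ell$-thin, $(X,U,Y)$ is a split of $G_t$, and adjacency refers to $G_t$}.

\begin{lemma}\label{lem:nonneighbors}
If $a\in U$ has $j$ neighbors in $X\cup Y$, then it has at most $j\ell$ non-neighbors in $U\setminus a$.
\end{lemma}

\begin{proof}
For such a non-neighbor $u$, we have $d_{X\cup Y}(a,u)\leq t<w(au)$. So an optimal $a$-$u$ path lies in $G_t$ and has an inner vertex. The first one is a neighbor of $a$ which lies between $a$ and $u$. Each neighbor can play this role for at most $\ell$ vertices $u$.
\end{proof}

We will use the following averaging observation twice. Let $d$ be any symmetric real function on the pairs of a set with $m>6\ell+2$ elements. Then there are distinct elements $a,s$ and a set $B$ of other elements such that
\begin{equation}\label{eq:average}
|B|>2\ell\qquad\text{and}\qquad\max\set{d(a,s),d(s,u)}\leq d(a,u)\quad\text{for all }u\in B.
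\end{equation}
Indeed, every three elements have at least two orderings $(a,s,u)$ which satisfy the last inequality. Hence some ordered pair $(a,s)$ occurs in at least $2\binom m3/(m(m-1))=(m-2)/3$ such orderings.

\begin{lemma}\label{lem:dominate}
Some vertex of $X$ is adjacent to all but at most $9\ell^2$ vertices of $U$.
\end{lemma}

\begin{proof}
We may assume that $X$ is inclusion-wise minimal such that $(X,U,Y)$ is a split, and that $|X|\geq 2$. Then every leaf $p$ of a spanning tree of $G_t[X]$ has a \emph{private neighbor} $u_p\in U$, whose only neighbor in $X$ is $p$.

\begin{claim}
Every spanning tree of $G_t[X]$ has at most $6\ell+2$ leaves.
\end{claim}

\begin{proof}
Otherwise, apply \eqref{eq:average} with $d=d_Y$ to the vertices $u_p$, one for each leaf $p$. Write $a=u_p$ and $s=u_{p'}$. Then $(X\setminus p',\,B\cup a,\,Y\cup s)$ is a split. Let $S:=(X\setminus p')\cup Y\cup s$, and consider an optimal path through $S$ from $a$ to $u\in B$. It lies in $G_t$. If it avoids both $p$ and $s$, then all its inner vertices belong to $Y$, and so
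\[d_S(a,u)=d_Y(a,u)\geq\max\set{d_Y(a,s),d_Y(s,u)}\geq\max\set{d_S(a,s),d_S(s,u)}.\]
In every case, $p$ or $s$ lies between $a$ and $u$ in $S$. Thinness gives $|B|\leq 2\ell$, a contradiction.
\end{proof}

The edges at any one vertex extend to a spanning tree, so the claim bounds the maximum degree of $G_t[X]$ by $6\ell+2$. Let $p$ be a leaf of a spanning tree, and let $U':=U\setminus N_t(p)$. Then $(X\setminus p,\,U'\cup p,\,Y\cup u_p)$ is a split, and $p$ has at most $6\ell+3$ neighbors in its two outer sets. Lemma~\ref{lem:nonneighbors} yields $|U'|\leq(6\ell+3)\ell\leq 9\ell^2$.
\end{proof}

\begin{lemma}\label{lem:clique}
The set $U$ becomes a clique after deleting at most $50\ell^2$ vertices.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:dominate} on both sides to obtain $x\in X$ and $y\in Y$. The set $W:=U\cap N_t(x)\cap N_t(y)$ satisfies $|U\setminus W|\leq 18\ell^2$. Let $F$ be the complement of $G_t[W]$. By Lemma~\ref{lem:nonneighbors} for the split $(\set{x},W,\set{y})$, the degrees in $F$ are at most $2\ell$.

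Let $z_1z_1',\dots,z_mz_m'$ be an inclusion-wise maximal induced matching of $F$. Suppose $m>6\ell+2$. Apply \eqref{eq:average} with $d=w$ to $z_1,\dots,z_m$, and write $s=z_j$. Since the matching is induced, $(\set{z_j},B\cup a,\{z_j'\})$ is a split. Let $u\in B$. If the edge $au$ is an optimal path through $\{z_j,z_j'\}$, then $z_j$ lies between $a$ and $u$ by \eqref{eq:average}. Otherwise an optimal path has an inner vertex, so $z_j$ or $z_j'$ lies between them. Again $|B|\leq 2\ell$, a contradiction.

Thus $m\leq 6\ell+2$. The vertices which are adjacent in $F$ to a matched vertex include all matched vertices. By maximality, they meet every edge of $F$. There are at most $2m\cdot 2\ell\leq 32\ell^2$ of them, and deleting them from $W$ leaves a clique.
\end{proof}

\begin{corollary}\label{cor:separators}
In an $\ell$-thin instance, let $H$ be an induced subgraph of a threshold graph. Then $H$ has at most $n^{18\ell^2+2}$ minimal separators, and each is a clique plus at most $50\ell^2$ vertices.
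\end{corollary}

\begin{proof}
A minimal separator $Z$ of $H$ forms a split $(X,Z,Y)$ with two components of $H-Z$. So Lemma~\ref{lem:clique} applies. Choose $x\in X$ and $y\in Y$ by Lemma~\ref{lem:dominate}. Then $Z$ consists of all common neighbors of $x,y$ in $H$ and at most $18\ell^2$ vertices of $V\setminus x$. This gives the count.
\end{proof}

\section{Candidate pairs}\label{sec:candidate}
We now locate a violated inequality in an arbitrary instance. Thinness is not assumed in this section. Fix $k\geq 2$, and call $(A,S)$ a \emph{violation} if $|A|=k$ and $f_A(S)<0$.

\begin{definition}
A pair $(A,S)$ is a \emph{candidate} if $A$ is a set of $k$ players and $V\setminus S$ is the union of $A$ and at most $\binom k2+1$ sets, each a minimal separator of some threshold graph.
\end{definition}

Every candidate has $r\in S$, because $r$ is simplicial.

\begin{lemma}\label{lem:candidate}
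If there is a violation, then some candidate is a violation.
\end{lemma}

\begin{proof}
Choose a violation $(A,S)$ with $|S|$ maximum and, subject to this, with $\sum_{\set{u,v}\subseteq A}d_S(u,v)$ maximum. Write $d:=d_S$. We show that $(A,S)$ is a candidate.

For each pair $u,v\in A$, there is no $u$-$v$ path through $S$ in $G_{<d(u,v)}$. So this graph has a minimal $u$-$v$ separator $Z_{uv}$ disjoint from $S$. If $q_t(A,S)\geq 2$ for some $t$, we select one more separator. Fix such a value $t_0$ and two full components $X,Y$ of $G_{t_0}[S]$. Let $Z_0\subseteq V\setminus S$ be a minimal separator of $G_{t_0}$ between a vertex of $X$ and a vertex of $Y$. It contains $N_{t_0}(X)\cap N_{t_0}(Y)$.

It remains to show that every $x\notin S\cup A$ belongs to a selected separator. If $\max\set{d(u,x),d(x,v)}<d(u,v)$ for a pair $u,v\in A$, then $G_{<d(u,v)}$ has a $u$-$v$ path through $S\cup x$, and so $x\in Z_{uv}$. Assume therefore that
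\begin{equation}\label{eq:noshortcut}
d(u,v)\leq\max\set{d(u,x),d(x,v)}\qquad\text{for all distinct }u,v\in A.
\end{equation}
Let $a\in A$ minimize $d(x,a)$. By \eqref{eq:noshortcut},
\begin{equation}\label{eq:nearest}
\max\set{d(x,a),d(a,u)}\leq d(x,u)\qquad\text{for all }u\in A\setminus a.
\end{equation}

Put $A':=(A\setminus a)\cup x$. By \eqref{eq:d} and \eqref{eq:nearest}, the vertex $a$ lies between $x$ and $u$ in $S\cup a$ for all $u\in A'\setminus x$. So $f_{A'}(S\cup a)\leq 0$ by Lemma~\ref{lem:between}. Also $f_A(S\cup x)\geq 0$, because $|S|$ is maximum. Expanding $f_{A\cup x}(S)$ in two ways by \eqref{eq:rec} gives
\[f_{A'}(S)=f_A(S)-f_A(S\cup x)+f_{A'}(S\cup a)<0.\]
Hence $(A',S)$ is a violation. By \eqref{eq:nearest} and the second criterion in the choice of $(A,S)$,
\begin{equation}\label{eq:twin}
d(a,u)=d(x,u)\geq d(x,a)\qquad\text{for all }u\in A\setminus a.
\end{equation}

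This has two consequences. First, \eqref{eq:noshortcut} and \eqref{eq:twin} make $a$ simplicial in $H_t(A,S)$ for every $t$. Since $f_A(S)<0$, Lemma~\ref{lem:formula} forces $q_t(A,S)\geq 2$ for some $t$. Thus $t_0,X,Y,Z_0$ were defined. Second, by \eqref{eq:d} and \eqref{eq:twin}, the vertex $x$ lies between $a$ and $u$ in $S\cup x$ for all $u\in A\setminus a$. Since $f_A(S\cup x)\geq 0$, Lemma~\ref{lem:between} gives $q_{t_0}(A,S\cup x)\leq 1$. Adding $x$ must therefore merge $X$ and $Y$. So $x$ has a neighbor in each of them in $G_{t_0}$, and $x\in Z_0$.
\end{proof}

\section{Characterization of higher-order submodularity}\label{sec:sub}
The two preceding sections combine as follows.

\begin{theorem}\label{thm:sub}
Let $k\geq 2$. A spanning tree game with normalized weights is submodular of order $k$ if and only if:
\begin{enumerate}
\item[(i)] Every threshold graph has at most $n^{18(k-2)^2+2}$ minimal separators.
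\item[(ii)] Every candidate $(A,S)$ satisfies $f_A(S)\geq 0$.
\end{enumerate}
Whether both conditions hold can be decided with $n^{O(k^4)}$ arithmetic operations, and in polynomial time for fixed $k$.
\end{theorem}

\begin{proof}
Condition (i) is necessary by Lemma~\ref{lem:thin} and Corollary~\ref{cor:separators}. Condition (ii) is necessary by definition, and sufficient by Lemma~\ref{lem:candidate}.

To test them, list the minimal separators of each threshold graph, and reject as soon as the bound in (i) is exceeded. Otherwise there are $n^{O(k^2)}$ separators in total, and hence $n^{O(k^4)}$ candidates. Each candidate is checked with $2^k$ minimum spanning tree computations.
\end{proof}

\section{Higher-order supermodularity}\label{sec:super}
The first two orders are elementary. Since $f_{\set{u}}(S)\leq w(ru)=f_{\set{u}}(\set{r})$, the game is supermodular of order one exactly when $w(ru)\leq 0$ for all $u$. For order two, note that $f_{\set{u,v}}(\set{r})=\max\set{w(ru),w(rv)}-w(uv)\geq 0$. All these values must vanish. If they do, the star at $r$ is optimal for every coalition, and all second differences are zero.

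Now fix $k\geq 3$. By \eqref{eq:rec}, supermodularity of order $k$ means that
\begin{equation}\label{eq:increasing}
f_B\text{ is nondecreasing for every set $B$ of $k-1$ players.}
\end{equation}
To exploit this, we look for sets $B$ with $f_B(\set{r})\geq 0$.

\begin{definition}
A set $B$ of at least two players is \emph{regular} if some $b\in B$ satisfies $w(uv)\leq\max\set{w(bu),w(bv)}$ for all distinct $u,v\in B\setminus b$.
\end{definition}

Such a vertex $b$ is simplicial in every torso $H_t(B,\set{r})=G_t[B]$. So for regular $B$, Lemma~\ref{lem:formula} gives
\begin{equation}\label{eq:regular}
f_B(\set{r})=\max_{u\in B}w(ru)-\max_{\set{u,v}\subseteq B}w(uv)\geq 0.
\end{equation}

\begin{lemma}\label{lem:ramsey}
There is an integer $\rho$, depending only on $k$, with the following property. For every player $a$ and every set $U$ of more than $\rho$ other players, $a$ belongs to regular subsets of $U\cup a$ of sizes $k-1$ and $k$.
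\end{lemma}

\begin{proof}
Let $m\in\set{k-2,k-1}$. Order $U$ as $u_1,u_2,\dots$ so that $w(au_i)$ is nondecreasing. Color a pair $i<j$ red if $w(u_iu_j)\leq w(au_j)$, and blue otherwise. A red clique of size $m$ forms a regular set together with $a$, with $b=a$. By Ramsey's theorem, we may therefore assume that there is a blue clique as large as we need. Any two of its vertices $b,u$ satisfy $w(au)\leq w(bu)$, so the pairs containing $a$ meet the requirement for any choice of $b$ in this clique.

Color the triples $h<i<j$ of the blue clique according to whether $w(u_hu_i)\leq\max\set{w(u_hu_j),w(u_iu_j)}$. By Ramsey's theorem for triples, there are $m$ vertices on which the answer is constant. If it is yes, let $b$ be the last of them. If it is no, then $u_hu_i$ is always the heaviest edge of its triple, and we let $b$ be the first. Adding $a$ gives a regular set.
\end{proof}

Set $g:=\rho+59\rho^2$.

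\begin{lemma}\label{lem:small}
If the game is supermodular of order $k\geq 3$, then the instance is $\rho$-thin, and every minimal separator of a threshold graph has at most $g$ vertices.
\end{lemma}

\begin{proof}
If the instance is not $\rho$-thin, Lemmas~\ref{lem:ramsey} and~\ref{lem:thin} give a regular set $B$ of size $k-1$ and a set $S$ with $f_B(S)<0$. This contradicts \eqref{eq:increasing} and \eqref{eq:regular}.

Let $Z$ be a minimal separator of $G_t$, with a split $(X,Z,Y)$. The clique $N_t(r)\cup r$ cannot meet both $X$ and $Y$; say it misses $X$. By Lemmas~\ref{lem:dominate} and~\ref{lem:clique}, some $x\in X$ forms a clique with all but at most $59\rho^2$ vertices of $Z$. If $|Z|>g$, this clique contains a regular set $A\ni x$ of size $k$. As $w(rx)>t$, equation \eqref{eq:regular} gives $f_A(\set{r})>0$, a contradiction.
\end{proof}

For each pair of players $u,v$, fix an arbitrary minimal $u$-$v$ separator of $G_{<w(uv)}$. For a set $A$ of $k$ players, let $W_A$ be the union of $A\cup r$ and the separators fixed for the pairs in $A$. If these have at most $g$ vertices each, then $|W_A|\leq h:=k+1+\binom k2g$.

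\begin{theorem}\label{thm:super}
Let $k\geq 3$. A spanning tree game with normalized weights is supermodular of order $k$ if and only if:
\begin{enumerate}
\item[(i)] Every minimal separator of a threshold graph has at most $g$ vertices.
\item[(ii)] For every $t$ and every set $A$ of $k$ players, no component of $G_t-(W_A\cup N_t(r))$ is full for $A$ in $G_t$.
\item[(iii)] We have $f_A(S)\leq 0$ whenever $|A|=k$ and $|V\setminus S|\leq h+h^2g$.
\end{enumerate}
For fixed $k$, this can be decided in polynomial time.
\end{theorem}

\begin{proof}
Suppose the game is supermodular of order $k$. Then (iii) is immediate and (i) follows from Lemma~\ref{lem:small}. Suppose that a component $K$ contradicts (ii) for some $A$ and $t$. Let $B\subseteq A$ have size $k-1$. Since $K$ avoids $W_A$, we have $d_{K\cup r}(u,v)=d_K(u,v)=w(uv)$ for all distinct $u,v\in B$. Hence $H_\tau(B,K\cup r)=H_\tau(B,\set{r})$ for all $\tau$. Moreover, $q_\tau(B,K\cup r)\geq q_\tau(B,\set{r})$. This inequality is strict when $G_\tau=G_t$, since $K$ is then a full component not containing $r$. By Lemma~\ref{lem:formula}, $f_B(K\cup r)<f_B(\set{r})$, contrary to \eqref{eq:increasing}.

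Conversely, assume (i)--(iii), and fix $A$ with $|A|=k$. A component of $G_t[S]$ which misses $W_A$ also misses $N_t(r)$, because $r\in S\cap W_A$. By (ii), it is not full. So every full component meets $W_A$. Two vertices $s,s'\in S\cap W_A$ lie in the same component exactly when $d_S(s,s')\leq t$. The component of $s$ is full exactly when $d_S(s,a)\leq t$ for all $a\in A$. By Lemma~\ref{lem:formula}, the value $f_A(S)$ is therefore determined by $S\cap W_A$ and the restriction of $d_S$ to $W_A$.

Given $S$, choose for each pair $u,v\in W_A$ a minimal $u$-$v$ separator of $G_{<d_S(u,v)}$ disjoint from $S$. Obtain $S'$ from $V$ by deleting these separators and $W_A\setminus S$. Then $S\subseteq S'$, we have $S'\cap W_A=S\cap W_A$, and $d_{S'}$ agrees with $d_S$ on $W_A$. By (i), $|V\setminus S'|\leq h+h^2g$. So $f_A(S)=f_A(S')\leq 0$ by (iii).

To test (i), list the minimal separators of each threshold graph, and reject if there are more than $(n+1)^g$ or if one is too large. Conditions (ii) and (iii) can be checked directly.
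\end{proof}

\section{The hard cases}\label{sec:hard}
The exclusion of monotonicity and the restriction to a fixed order are both justified by the following result.

\begin{theorem}\label{thm:hard}
(a) Deciding whether a spanning tree game is monotone is coNP-complete, even with two distinct weights. (b) If $k$ is part of the input, then deciding submodularity of order $k$, or supermodularity of order $k$, is \#P-hard under Turing reductions.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:hard}(a)]
Membership in coNP is clear. Given a nonempty graph $H$ and an integer $L\geq 1$, obtain $J$ from $H$ by adding a vertex $z$ adjacent to all others. Let $N:=V(J)$. Give weight $L$ to the edges of $J$, and weight $L+1$ to all other edges of $G$. A coalition $C$ has cost $L|C|+\kappa(J[C])$. So the marginal cost of $v\notin C$ is $L+1$ minus the number of components of $J[C]$ adjacent to $v$. This number is at most the independence number $\alpha(H)$, with equality when $v=z$ and $C$ is a maximum independent set of $H$. Hence the game is monotone if and only if $\alpha(H)\leq L+1$.
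\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}(b)]
Let $\Delta$ be a simplicial complex given by its vertex set $P$ and its set of facets $Q$. Computing the reduced Euler characteristic $\chi:=\sum_{F\in\Delta}(-1)^{|F|+1}$, where the empty face is included, is \#P-hard \cite{RS}. Let $J$ be the graph on $N:=P\cup Q$ in which $P$ and $Q$ are cliques, and each vertex in $P$ is adjacent to the facets not containing it. For nonempty $B\subseteq N$, we have $\kappa(J[B])=2$ if $B$ meets both cliques and every facet in $B\cap Q$ contains $B\cap P$. Otherwise $\kappa(J[B])=1$. Summing first over $B\cap Q$ gives
\[\gamma(J)=1+\sum_{\emptyset\neq F\in\Delta}(-1)^{|F|}=-\chi.\]

Give weight $0$ to the edges of $J$, weight $1$ to the other edges inside $N$, and weight $1+L$ to the edges at $r$, where $L\geq 0$. By Lemma~\ref{lem:formula}, $f_N(\set{r})=L-\chi$. This is the only difference of order $|N|$. With an oracle for either sign, binary search over $0\leq L\leq 2^{|P|}$ yields $\max\set{\chi,0}$. The suspension of $\Delta$ has twice as many facets and reduced Euler characteristic $-\chi$. A second search therefore determines $\chi$.
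\end{proof}

We do not know whether the two tests are fixed-parameter tractable in $k$.

\section{The Shapley value}\label{sec:shapley}
Finally, we use Corollary~\ref{cor:separators} to compute the Shapley value. Assume that the instance is $\ell$-thin for a constant $\ell$. Call a vertex set a \emph{near-clique} if it is a clique plus at most $50\ell^2$ vertices. Let $R$ be a random set which contains each $v\in V$ independently with a given rational probability $p_v$. We abbreviate $H[R\cap V(H)]$ to $H[R]$.

\begin{lemma}\label{lem:reliability}
Let $H$ be an induced subgraph of a threshold graph, let $x\in V(H)$, and let $T\subseteq V(H)\setminus x$ be a near-clique of $H$. The probability that the component of $x$ in $H[R\cup x]$ misses $T$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Obtain $H^+$ from $H$ by adding a vertex $z$ with neighborhood $T$. Let $\mathcal F$ be the family of minimal $x$-$z$ separators of $H^+$. Call $F\in\mathcal F$ \emph{absent} if $F\cap R=\emptyset$. We need the probability that some member of $\mathcal F$ is absent.

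Let $F\in\mathcal F$, and let $Q\subseteq T$ be a clique. Then $F$ contains either $Q$, or a minimal $x$-$y$ separator of $H$ for some $y\in Q\setminus F$. As $Q$ is a clique, this subset of $F$ meets every path from $x$ to $Q$ in $H$. Now $T$ is a union of at most $50\ell^2+1$ cliques. By minimality, $F$ is the union of the corresponding subsets. So by Corollary~\ref{cor:separators}, we can list $\mathcal F$ in polynomial time.

For $F\in\mathcal F$, let $C_F$ be the component of $z$ in $H^+-F$; its neighborhood is $F$. Let $K$ be the component of $x$ in $H[R\cup x]$. If $F$ is absent, then $C_F$ avoids $K$ and its neighborhood in $H^+$. In that case the neighborhood of $K$ contains an absent member $F^*$ of $\mathcal F$, and $C_F\subseteq C_{F^*}$ holds for every absent $F$.

Let $E_F$ be the event that $F$ is absent and no $F'$ with $C_{F'}\supsetneq C_F$ is absent. By the last paragraph, $E_F$ occurs exactly when $F=F^*$, so these events partition the event of interest. The event $E_{F'}$ depends only on vertices outside $C_{F'}$, whereas $C_F\subseteq C_{F'}$ implies $F\setminus F'\subseteq C_{F'}$. By independence,
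\[\prod_{v\in F}(1-p_v)=\sum_{F'\in\mathcal F:\,C_{F'}\supseteq C_F}\Pr[E_{F'}]\prod_{v\in F\setminus F'}(1-p_v)\qquad\text{for all }F\in\mathcal F.\]
This linear system is triangular with unit diagonal. We solve it and return $\sum_F\Pr[E_F]$.
\end{proof}

\begin{theorem}\label{thm:shapley}
Fix $k\geq 2$. If a spanning tree game is submodular or supermodular of order $k$, then its Shapley value can be computed in polynomial time.
\end{theorem}

\begin{proof}
A game which is supermodular of order two is also submodular, as seen in Section~\ref{sec:super}. So by Lemmas~\ref{lem:thin} and~\ref{lem:small}, the instance is $\ell$-thin for a constant $\ell$.

We first compute $\mathbb E[\kappa(H[R])]$ for a nonempty induced subgraph $H$ of a threshold graph. Berry and Bordat \cite{BB} proved that every connected non-complete graph has a nonempty clique whose vertices have the same closed neighborhood, and whose neighborhood is a minimal separator. Take a component of $H$. Either it is complete, or this result and Corollary~\ref{cor:separators} apply to it. In both cases, the neighborhood of some vertex $v$ is a near-clique. By exhaustive search, we find such a $v$ and partition its neighborhood into a clique $Q$ and vertices $x_1,\dots,x_m$, where $m\leq 50\ell^2$.

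If $v\in R$, then $\kappa(H[R])-\kappa((H-v)[R])$ equals $1$ minus the number of components of $(H-v)[R]$ which contain a neighbor of $v$. One such component meets $Q$ if $R\cap Q\neq\emptyset$. The others correspond to the indices $j$ for which $x_j\in R$ and the component of $x_j$ misses $Q\cup\set{x_1,\dots,x_{j-1}}$. Lemma~\ref{lem:reliability} gives the probabilities of these events. We then continue with $H-v$.

By \eqref{eq:kruskal}, we can thus compute $\mathbb E[\mst(R)]$ in polynomial time whenever $p_r=1$. By Owen's formula \cite{Owen}, the Shapley value of a player $v$ is
\[\int_0^1\mathbb E\bigl[\mst(R\cup v)-\mst(R\setminus v)\bigr]\,dp,\]
where $p_r=1$ and every player has probability $p$. We evaluate the integrand at a rational $p$ by setting $p_v=1$ and $p_v=0$ in turn. It is a polynomial in $p$ of degree less than $n$, so we recover it by interpolation and integrate it exactly.
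\end{proof}

\end{document}
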